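\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={16cm,23.5cm},centering]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Pb}{\mathrm P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Lp}{\mathrm L^p}
\newcommand{\bB}{\mathbb B}
\newcommand{\bE}{\mathbb E}
\newcommand{\bF}{\mathbb F}
\newcommand{\bG}{\mathbb G}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cw}{\to_{\mathrm w}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theoremA}{Theorem}
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thetheoremA}{A.\arabic{theoremA}}
\renewcommand{\thelemmaA}{A.\arabic{lemmaA}}

\title{\textbf{\Large An elementary proof of the limit theorems\\ for almost goodness-of-fit}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
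\noindent
We give a short proof of the limit theorems behind the \textit{almost goodness-of-fit} test of Ba\'illo and C\'arcamo. These describe the empirical process with estimated parameters in $\Lp(\R)$, its bootstrap version, and the $\Lp$-distance from the data to a fitted model. The proof replaces the process by a step function and observes that the error at each point is a centered binomial variable. One estimate then covers every $1\le p<\infty$, for both the sample and the resample, under the original integrability conditions. The only central limit theorem used is the finite-dimensional one. We also show by an example that \emph{almost sure} bootstrap consistency is false if the model is merely differentiable at the target parameter, as originally assumed. Under that assumption we prove consistency in probability, and under strict differentiability we prove almost sure consistency.
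\end{abstract}

\noindent\textit{Keywords:} {\small Binomial moments; Bootstrap consistency; Empirical processes; Equivalence test; Triangular arrays.}

\section{Introduction and motivation}

A classical goodness-of-fit test can only produce evidence against a model. To obtain evidence in its favour, Ba\'illo and C\'arcamo (2024), hereafter BC, test whether the $\Lp$-distance from the population distribution function to the model is below a given margin. Their \textit{almost goodness-of-fit} (AGoF) procedure rests on three theorems. The first characterizes the weak convergence in $\Lp$ of the empirical process with estimated parameters. The second gives the limit of the test statistic, and the third concerns the bootstrap.

The empirical process has long been studied under integral norms. Cs\"org\H{o}, Horv\'ath and Shao (1993) found exact conditions for the convergence of its weighted $\Lp$-functionals. The exact condition for weak convergence in $\mathrm L^1(\R)$ is in del Barrio, Gin\'e and Matr\'an (1999). Dedecker and Merlev\`ede (2007) treat dependent data in $\Lp$, and C\'arcamo (2017) treats integrated processes.

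The proofs in BC draw on probability in Banach spaces (Ledoux and Talagrand, 1991). They use the central limit theorem (CLT) in spaces of cotype 2 when $p\le2$, a different CLT when $p>2$, and the description of pregaussian variables in $\Lp$. The bootstrap further requires an almost sure multiplier CLT, Poissonization, and a law of large numbers with exchangeable weights. These last three steps can be replaced by a citation of the Banach space bootstrap theorem of Gin\'e and Zinn (1990, Remark 2.5), as Beare and Kaji (2026) do in a related problem. That is the shortest earlier route we know, but it moves the difficulty into the cited theorem and still needs the CLT in $\Lp$.

In this paper we use none of these results. We freeze the empirical process on a finite grid and set it to zero outside the grid. The error at a point $t$ is then the centered and scaled number of observations in a single interval $I_t$. Integrating a binomial moment bound over $t$ proves a limit theorem in which the sampling distribution may vary with $n$. A constant sampling distribution gives the first theorem of BC. The empirical distribution gives the bootstrap, because the hypotheses then follow from the scalar strong law. Convexity of the norm transfers both results to the test statistic.

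The individual devices are known. Approximation by step functions is standard, and general criteria that pass from finite-dimensional to $\Lp$ convergence are given by Cremers and Kadelka (1986). Viewing the bootstrap as a triangular array goes back to Bickel and Freedman (1981), and linearizing in the parameter to Durbin (1973). Our binomial bound, which we prove directly, is a weak form of the inequality of Rosenthal (1970). Cutting the line at a point that no observation is likely to exceed is a classical truncation, used recently by Beare and Kaji (2026, Lemma 3.4). Our weighting of the tails for $p<2$ is akin to the rescaling in their Lemma 3.6. The contribution here is to combine these devices into one elementary argument for all $p$ and both sampling schemes.

Section~\ref{s:test} fixes the notation. Section~\ref{s:results} states the three theorems, numbered as in BC, and indicates where the original statements need correction. Section~\ref{s:disc} compares the two approaches. All proofs are in the Appendix.

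\section{Almost goodness-of-fit tests}\label{s:test}

\subsection{The model framework}

Fix $1\le p<\infty$ and let $\|\cdot\|_p$ be the norm of $\Lp=\Lp(\R,\mathrm dt)$. The Euclidean norm is $\|\cdot\|$, and $\cw$ denotes weak convergence. Let $X,X_1,X_2,\dots$ be independent with an arbitrary distribution function $F$, and let $\bF_n$ be the empirical distribution function of $X_1,\dots,X_n$.

The model is a family of distribution functions $\{G(\theta):\theta\in\Theta\subset\R^k\}$, which need not contain $F$. It comes with estimating functions $\psi_\theta:\R\to\R^k$ such that $\int\psi_\theta\dd G(\theta)=0$. The equation $\E\psi_\theta(X)=0$ is assumed to have a unique solution $\theta_F$, interior to $\Theta$. The M-estimator $\hat\theta_n$ solves $\int\psi_\theta\dd\bF_n=0$. Estimators and fitted models are taken to be measurable.

\subsection{The AGoF test}

Write $f=F-G(\theta_F)$ and $f_n=\bF_n-G(\hat\theta_n)$. For a margin $\epsilon>0$, the hypotheses are
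\[
H_0:\ \|f\|_p\ge\epsilon\qquad\text{and}\qquad H_1:\ \|f\|_p<\epsilon,
\]
and small values of $\|f_n\|_p$ lead to rejection. To calibrate the test, one draws $X_1^*,\dots,X_n^*$ independently from $\bF_n$ and computes the corresponding $\bF_n^*$ and $\hat\theta_n^*$. The law of $T_n$ is then approximated by the conditional law of $T_n^*$, where
\[
T_n=\sqrt n\,(\|f_n\|_p-\|f\|_p),\qquad
T_n^*=\sqrt n\,(\|\bF_n^*-G(\hat\theta_n^*)\|_p-\|f_n\|_p).
\]
Statements about these two statistics presuppose that $f\in\Lp$.

\section{Processes with estimated parameters}\label{s:results}

\subsection{Asymptotic behaviour in $\Lp$}

The process underlying $T_n$ is
\[
\bG_n=\sqrt n\,(f_n-f)=\sqrt n\,(\bF_n-F)-\sqrt n\,(G(\hat\theta_n)-G(\theta_F)).
\]
We keep the assumptions of BC. The first concerns the model and the second the estimator.

\medskip
\noindent\textbf{Assumption 1:} For some $\dot G:\R\to\R^k$ with components in $\Lp$, the remainder
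\[
\rho(\theta)=G(\theta)-G(\theta_F)-\dot G^T(\theta-\theta_F)
\]
satisfies $\|\rho(\theta)\|_p=o(\|\theta-\theta_F\|)$ as $\theta\to\theta_F$.

\medskip
\noindent\textbf{Assumption 2:} At $\theta_F$, the function $\theta\mapsto\E\psi_\theta(X)$ has an invertible derivative $V$. The centered function $\ell=-V^{-1}\psi_{\theta_F}$ satisfies $\E\|\ell(X)\|^2<\infty$ and
\[
\sqrt n\,(\hat\theta_n-\theta_F)=\frac1{\sqrt n}\sum_{i=1}^n\ell(X_i)+o_\Pb(1).
\]

We write $X\in\mathcal L^{2/p,1}$ if $\int_0^\infty\Pb(|X|>t)^{p/2}\dd t<\infty$, and $X\in\mathcal L^{2/p}$ if $\E|X|^{2/p}<\infty$. For $p\ge2$ the second condition implies the first, by Minkowski's integral inequality.

\begin{theorem}\label{t:clt}
Under Assumptions 1 and 2, the following are equivalent.
\begin{itemize}
\item[(i)] $X\in\mathcal L^{2/p,1}$.
\item[(ii)] $\bG_n\cw\bG$ in $\Lp$, where $\bG$ is centered Gaussian and
\begin{align*}
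\mathrm{Cov}(\bG(x),\bG(y))={}&F(x\wedge y)-F(x)F(y)+\dot G(x)^T\E[\ell(X)\ell(X)^T]\,\dot G(y)\\
&-\dot G(x)^T\E[\ell(X)1_{\{X\le y\}}]-\dot G(y)^T\E[\ell(X)1_{\{X\le x\}}].
\end{align*}
\item[(iii)] $\|\bG_n\|_p=O_\Pb(1)$.
\end{itemize}
\end{theorem}

Condition (iii) is an addition to the statement in BC. Our construction of $\bG$ has continuous paths whenever $F$ and $\dot G$ are continuous. BC assert continuity without a proviso, but one is needed: for Bernoulli data fitted by a Poisson model, $\bG$ is a non-zero step function.

\begin{theorem}\label{t:stat}
Under Assumptions 1 and 2, if $X\in\mathcal L^{2/p,1}$, then $T_n\cw D_f(\bG)$, where
\[
D_f(h)=
\begin{cases}
\int_{\{f=0\}}|h|+\int_{\{f\ne0\}}h\operatorname{sgn}f, & p=1,\\[1mm]
\|h\|_p, & p>1,\ f=0,\\[1mm]
\|f\|_p^{1-p}\int h\,|f|^{p-1}\operatorname{sgn}f, & p>1,\ f\ne0.
\end{cases}
\]
\end{theorem}

\subsection{Bootstrap consistency}

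The resampled counterpart of $\bG_n$ is
\[
\bG_n^*=\sqrt n\,(\bF_n^*-\bF_n)-\sqrt n\,(G(\hat\theta_n^*)-G(\hat\theta_n)).
\]
Let $\Pb^*$ and $\E^*$ denote probability and expectation given the data. The remaining assumptions of BC are as follows.

\medskip
\noindent\textbf{Assumption 3:} Almost surely, $\hat\theta_n\to\theta_F$.

\medskip
\noindent\textbf{Assumption 4:} Almost surely, $\hat\theta_n^*-\hat\theta_n=o_{\Pb^*}(1)$.

\medskip
\noindent\textbf{Assumption 5:} Almost surely,
\[
\sqrt n\,(\hat\theta_n^*-\hat\theta_n)=\frac1{\sqrt n}\sum_{i=1}^n(\ell(X_i^*)-\ell(X_i))+o_{\Pb^*}(1).
\]

We say that $\bG_n^*\cw\bG$ \emph{with probability 1} if the conditional laws converge weakly for almost every data sequence. We say that it holds \emph{in probability} if every subsequence has a further subsequence along which it holds with probability 1. Equivalently, the Prokhorov distance from the conditional law to the limit law tends to zero in probability.

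The distinction matters because $\bG_n^*$ compares the model at two moving parameter values. The two-point form of Assumption 1, known as \emph{strict differentiability}, is
\begin{equation}\label{strict}
\|\rho(\theta)-\rho(\theta')\|_p=o(\|\theta-\theta'\|),\qquad\theta,\theta'\to\theta_F.
\end{equation}
By the mean value inequality, it holds whenever $\theta\mapsto G(\theta)-G(\theta_F)\in\Lp$ is continuously differentiable near $\theta_F$. We denote the linearization error by
\[
R_n^*=\sqrt n\,(\rho(\hat\theta_n^*)-\rho(\hat\theta_n)).
\]

\begin{theorem}\label{t:boot}
Suppose that Assumptions 1--5 hold, with $X\in\mathcal L^{2/p,1}$ if $p<2$ and $X\in\mathcal L^{2/p}$ if $p\ge2$. Then, in $\Lp$:
\begin{itemize}
\item[(a)] $\bG_n^*+R_n^*\cw\bG$ with probability 1.
\item[(b)] $\bG_n^*\cw\bG$ in probability.
\item[(c)] If Assumption 1 holds in the form \eqref{strict}, then $\bG_n^*\cw\bG$ with probability 1.
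\end{itemize}
\end{theorem}

BC state the conclusion of (c) without \eqref{strict}. Their proof discards $R_n^*$ in its first sentence, and the rest of it is devoted to (a). Assumption 1 does not justify that first step, since $\sqrt n(\hat\theta_n-\theta_F)$ is typically unbounded along almost every data sequence. The usual almost sure delta method for the bootstrap likewise assumes more than differentiability at a point (van der Vaart, 1998, Theorem 23.5). In fact, no proof of the original formulation is possible.

\begin{proposition}\label{p:counter}
For standard normal $F$, there is a model satisfying Assumptions 1--5 for every $p$ such that, almost surely, the sequence of conditional laws of $\|\bG_n^*\|_p$ is not tight.
\end{proposition}

Finally, we pass from the process to the statistic.

\begin{corollary}\label{c:boot}
In the setting of Theorem~\ref{t:boot}, suppose either that $p>1$ and $f\ne0$, or that $p=1$ and $\bG$ almost surely vanishes a.e.\ on $\{f=0\}$. Then $T_n^*\cw D_f(\bG)$ in probability, and with probability 1 under \eqref{strict}.
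\end{corollary}

The condition for $p=1$ holds in particular if $\{f=0\}$ is a null set, as BC require. It appears as a criterion for a normal limit in Ba\'illo, C\'arcamo and Mora-Corral (2024, Corollary 2). The restriction $f\ne0$ for $p>1$ is absent from Corollary 2 of BC. It is automatic under $H_0$, and we show after the proof that it cannot be dropped; see Fang and Santos (2019) for the general phenomenon.

\section{Discussion}\label{s:disc}

The general theorems invoked by BC apply to arbitrary random elements of $\Lp$. The empirical process is much more special, since all its increments are binomial. Using this fact, Theorem~\ref{t:array} below replaces both infinite-dimensional CLTs, the multiplier CLT, Poissonization and the lemma on exchangeable weights. Its proof needs no maximal inequality, symmetrization or Donsker theorem, and it does not distinguish $p\le2$ from $p>2$. That distinction survives only in a short check on the tails of $\bF_n$, which is where the two moment conditions of Theorem~\ref{t:boot} come from.

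The correction to the bootstrap theorem does not affect the use of the test. When the limit in Corollary~\ref{c:boot} is a non-degenerate normal law, consistency in probability already makes the bootstrap quantiles consistent.

\section*{Appendix (Proofs of the mathematical results)}

Besides the strong law, the Glivenko--Cantelli theorem and the Lindeberg--Feller CLT in $\R^d$, we use two textbook facts on random elements of a separable normed space.
\begin{itemize}
\item[--] \emph{Approximation} (Billingsley, 1999, Theorem 3.2). Suppose that $\xi_{n,m}\cw\xi^{(m)}$ for each $m$, that $\xi^{(m)}\cw\xi$, and that $\lim_m\limsup_n\Pb(\|\xi_n-\xi_{n,m}\|>\eta)=0$ for all $\eta>0$. Then $\xi_n\cw\xi$.
\item[--] \emph{Extended continuous mapping} (van der Vaart, 1998, Theorem 18.11). Suppose that $\xi_n\cw\xi$ and $\Pb(\xi\in D)=1$. If measurable real functions satisfy $\varphi_n(h_n)\to\varphi(h)$ whenever $h_n\to h\in D$, then $\varphi_n(\xi_n)\cw\varphi(\xi)$.
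\end{itemize}

Let $\mu$ be the law of $X$. For each $n$, let $Y_{n1},\dots,Y_{nn}$ be independent with some law $\mu_n$ under which $\ell$ is integrable. Identifying sets with their indicators, put
\[
\nu_n(g)=\frac1{\sqrt n}\sum_{i=1}^n\Big(g(Y_{ni})-\int g\dd\mu_n\Big),\qquad
\bE_n(t)=\nu_n((-\infty,t]).
\]
The tails are denoted by $S_n(t)=\mu_n\{x:|x|\ge t\}$ and $S(t)=\mu\{x:|x|\ge t\}$.

To construct the limit, take a Brownian motion $W$ on $[0,1]$ and the quantile function $F^{-1}$, and set $\nu(g)=\int_0^1(g\circ F^{-1}-\int g\dd\mu)\dd W$ for $g\in\mathrm L^2(\mu)$. These variables are linear in $g$, centered and jointly Gaussian, with the same covariances as the variables $g(X)$. Define
\[
\bB_F(t)=\nu((-\infty,t])=W(F(t))-F(t)W(1),\qquad\bG=\bB_F-\dot G^T\nu(\ell).
\]
Then $\bG$ is jointly measurable and has the covariance stated in Theorem~\ref{t:clt}.

\begin{lemmaA}\label{l:bin}
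There is $C\ge1$, depending only on $p$, such that for every interval $I$,
\[
\E|\nu_n(I)|^p\le C\,\big(\mu_n(I)^{p/2}+n^{-p/2}\big).
\]
\end{lemmaA}

\begin{proof}
The number $N$ of observations in $I$ is binomial with mean $\lambda=n\mu_n(I)$. For $u=\pm(\lambda\vee1)^{-1/2}$ we have $|u|\le1$, and hence
\[
\E e^{u(N-\lambda)}\le e^{\lambda(e^u-1-u)}\le e^{\lambda u^2}\le e.
\]
Since $|x|^p/(e^x+e^{-x})$ is bounded, $\E|N-\lambda|^p\le C(\lambda\vee1)^{p/2}$. Divide by $n^{p/2}$.
\end{proof}

\begin{theoremA}\label{t:array}
Let $S^{p/2}$ and each $S_n^{p/2}$ be integrable on $(0,\infty)$. Assume that
\begin{itemize}
\item[(F)] $(\bE_n(t_1),\dots,\bE_n(t_d),\nu_n(\ell))\cw(\bB_F(t_1),\dots,\bB_F(t_d),\nu(\ell))$ for all rational $t_1,\dots,t_d$;
\item[(T)] $\tau_m:=\limsup_n\int_m^\infty S_n^{p/2}\to0$ as $m\to\infty$.
\end{itemize}
Then $(\bE_n,\nu_n(\ell))\cw(\bB_F,\nu(\ell))$ in $\Lp\times\R^k$.
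\end{theoremA}

\begin{proof}
The paths of $\bE_n$ lie in $\Lp$, because they are bounded and $|\bE_n(t)|\le\sqrt n\,S_n(|t|)$ for large $|t|$. Fix an integer $m\ge1$, write $\underline t=\lfloor m^2t\rfloor/m^2$, and define
\[
\Pi_mh(t)=h(\underline t)\,1_{[-m,m)}(t),\qquad
I_t=\begin{cases}(-\infty,t],&t<-m,\\ (\underline t,t],&-m\le t<m,\\ (t,\infty),&t\ge m.\end{cases}
\]
Thus $|\bE_n(t)-\Pi_m\bE_n(t)|=|\nu_n(I_t)|$ for all $t$. A point $x$ lies in $(\underline t,t]$ only if $x\le t<x+m^{-2}$, so $\int_{-m}^m\mu_n(I_t)\dd t\le m^{-2}$ by Fubini's theorem. On $[-m,m)$ we use $\mu_n(I_t)^{p/2}\le\mu_n(I_t)^{1/2}$ and the Cauchy--Schwarz inequality, and obtain
\begin{equation}\label{grid}
\int_\R\mu_n(I_t)^{p/2}\dd t\le\sqrt{2/m}+2\int_m^\infty S_n^{p/2}.
\end{equation}
The same bound holds for $\mu$ and $S$. As $\nu(I_t)$ is centered normal with variance at most $\mu(I_t)$, it follows that $\bB_F\in\Lp$ a.s.\ and
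\begin{equation}\label{gauss}
\E\|\bB_F-\Pi_m\bB_F\|_p^p\to0,\qquad m\to\infty.
\end{equation}

The term $n^{-p/2}$ in Lemma~\ref{l:bin} cannot be integrated over the whole line, so we cut the line at $b_n=n^{p/2}/m$. By monotonicity of $S_n$ and (T),
\[
(nS_n(b_n))^{p/2}=m\,b_n\,S_n(b_n)^{p/2}\le2m\int_{b_n/2}^\infty S_n^{p/2}\to0,\qquad n\to\infty.
\]
Hence the event $A_n=\{\max_i|Y_{ni}|<b_n\}$ satisfies $\Pb(A_n^c)\le nS_n(b_n)\to0$. Take $n$ so large that $b_n>m$ and $nS_n(b_n)\le1$. On $A_n$, an interval $I_t$ with $|t|\ge b_n$ contains no observation, and so
\[
|\nu_n(I_t)|=\sqrt n\,\mu_n(I_t)\le\mu_n(I_t)^{1/2}.
\]
For $|t|<b_n$ we apply Lemma~\ref{l:bin}. Together, these bounds give
\[
\E\big[\|\bE_n-\Pi_m\bE_n\|_p^p\,1_{A_n}\big]\le C\int_\R\mu_n(I_t)^{p/2}\dd t+\frac{2C}m.
\]
By \eqref{grid} and Markov's inequality, for every $\eta>0$,
\begin{equation}\label{key}
\limsup_n\Pb(\|\bE_n-\Pi_m\bE_n\|_p>\eta)\le C\eta^{-p}\big(\sqrt{2/m}+2\tau_m+2/m\big),
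\end{equation}
which tends to $0$ as $m\to\infty$.

Finally, $\Pi_mh$ is a linear function of the values of $h$ at finitely many rationals. So (F) gives $(\Pi_m\bE_n,\nu_n(\ell))\cw(\Pi_m\bB_F,\nu(\ell))$ for each $m$. In view of \eqref{gauss} and \eqref{key}, the approximation theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
Take $\mu_n=\mu$ and $Y_{ni}=X_i$, and put $\bZ_n=\bE_n-\dot G^T\nu_n(\ell)$. By Assumptions 1 and 2,
\[
\|\bG_n-\bZ_n\|_p\le\sqrt n\,\|\rho(\hat\theta_n)\|_p+\big\|\dot G^T\big(\sqrt n(\hat\theta_n-\theta_F)-\nu_n(\ell)\big)\big\|_p=o_\Pb(1).
\]
Under (i), condition (T) holds because $S_n=S$, and (F) is the multivariate CLT. Theorem~\ref{t:array} gives $\bZ_n\cw\bG$, and (ii) follows. Clearly (ii) implies (iii).

Under (iii), choose $K$ with $\Pb(\|\bZ_n\|_p\le K)\ge1/2$ for all large $n$. Let $\sigma(t)$ be the standard deviation of $1_{\{X\le t\}}-\dot G(t)^T\ell(X)$. The scalar CLT gives $\liminf_n\Pb(|\bZ_n(t)|\ge\sigma(t)/4)\ge3/4$ for each $t$. The probability that both events occur thus has lower limit at least $1/4$. By Fubini's theorem and Fatou's lemma,
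\[
K^p\ge\liminf_n\int_\R\E\big[|\bZ_n(t)|^p1_{\{\|\bZ_n\|_p\le K\}}\big]\dd t\ge\frac14\int_\R(\sigma/4)^p.
\]
Therefore $\sqrt{F(1-F)}\le\sigma+(\E\|\ell(X)\|^2)^{1/2}\|\dot G\|$ belongs to $\Lp$. This gives (i), since $F(1-F)\ge\frac12\min(F,1-F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:stat}]
For $s\ne0$ and $g,h\in\Lp$, let
\[
\Delta_s(g,h)=\frac{\|g+sh\|_p-\|g\|_p}{s}.
\]
We have $\Delta_s(f,h)\to D_f(h)$ as $s\downarrow0$. This is trivial if $f=0$. For $p=1$ it follows by dominated convergence, with bound $|h|$. For $p>1$ and $f\ne0$, differentiate $\int|f+sh|^p$ under the integral sign, with bound $p|h|(|f|+|h|)^{p-1}$, and apply the chain rule.

Since $\Delta_s(f,\cdot)$ is 1-Lipschitz, $\Delta_{1/\sqrt n}(f,h_n)\to D_f(h)$ whenever $h_n\to h$. Now $T_n=\Delta_{1/\sqrt n}(f,\bG_n)$, so Theorem~\ref{t:clt} and extended continuous mapping finish the proof.
\end{proof}

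\begin{proof}[Proof of Theorem~\ref{t:boot}]
Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$ and let $Y_{ni}=X_i^*$, so that $\bE_n=\sqrt n(\bF_n^*-\bF_n)$. Each $S_n$ vanishes for large $t$. We check (F) and (T) for almost every data sequence, by countably many applications of the strong law.

For (F), let $g=(1_{(-\infty,t_1]},\dots,1_{(-\infty,t_d]},\ell)$ with rational $t_j$. The covariance matrix of $g$ under $\mu_n$ tends to that under $\mu$. For each integer $K$, the integral $\int\|g\|^21_{\{\|g\|>K\}}\dd\mu_n$ tends to the same integral under $\mu$, which vanishes as $K\to\infty$. This gives Lindeberg's condition, and hence (F).

For (T), put $r=p/2$ and recall that $S_n(t)=n^{-1}\sum_i1_{\{|X_i|\ge t\}}$. If $r\ge1$, Minkowski's inequality gives
\[
\Big(\int_m^\infty S_n^r\Big)^{1/r}\le\frac1n\sum_{i=1}^n(|X_i|-m)_+^{2/p}\to\E(|X|-m)_+^{2/p},
\]
and the limit vanishes as $m\to\infty$. If $r<1$, we may restrict all integrals to $\{S>0\}$, since almost surely every $S_n$ is zero elsewhere. Considering $S_n\le S$ and $S_n>S$ separately shows that $S_n^r\le S^r+S^{r-1}S_n$. Moreover, $\int_m^\infty S^{r-1}S_n$ is an average of $n$ i.i.d.\ variables with mean $\int_m^\infty S^r$. Hence $\tau_m\le2\int_m^\infty S^r\to0$.

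Theorem~\ref{t:array} and Assumption 5 now give, with probability 1,
\begin{equation}\label{joint}
\big(\bE_n,\sqrt n(\hat\theta_n^*-\hat\theta_n)\big)\cw(\bB_F,\nu(\ell)).
\end{equation}
This proves (a), because $\bG_n^*+R_n^*=\bE_n-\dot G^T\sqrt n(\hat\theta_n^*-\hat\theta_n)$.

For (b), averaging \eqref{joint} over the data shows that $\sqrt n(\hat\theta_n^*-\hat\theta_n)=O_\Pb(1)$ under the joint law of sample and resample. By Assumption 2, both estimators are then within $O_\Pb(n^{-1/2})$ of $\theta_F$, so $\|R_n^*\|_p=o_\Pb(1)$ by Assumption 1. Thus $\E^*(\|R_n^*\|_p\wedge1)\to0$ in mean. Every subsequence has a further subsequence along which this convergence is almost sure, and (b) follows from (a).

For (c), fix a data sequence for which \eqref{joint} holds and $\hat\theta_n\to\theta_F$. Then $\sqrt n(\hat\theta_n^*-\hat\theta_n)=O_{\Pb^*}(1)$, so \eqref{strict} gives $\|R_n^*\|_p=o_{\Pb^*}(1)$. Apply (a) again.
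\end{proof}

This completes the proofs of the three theorems. The counterexample and the corollary remain.

\begin{proof}[Proof of Proposition~\ref{p:counter}]
Let $F=\Phi$ be the standard normal distribution function, $\Theta=\R$ and $\psi_\theta(x)=x-\theta$. Then $\theta_F=0$, and the estimators are the means of the sample and the resample. Assumptions 2 and 5 hold with zero remainder, Assumption 3 by the strong law, and Assumption 4 by Chebyshev's inequality. Consider the normal scale mixtures with mean $\theta$ given by
\[
G(t;\theta)=\Phi(t-\theta)+w(\theta)H(t-\theta),\qquad H(t)=\Phi(t/2)-\Phi(t),
\]
where $0\le w\le1$ and $w(0)=0$. Assumption 1 holds with $\dot G=-\Phi'$ as soon as $w(\theta)=o(|\theta|)$.

Let $c_j=\sqrt{\log j}$. Choose a smooth $\chi:\R\to[0,1]$ equal to $1$ on $[3,8]$ and to $0$ outside $(2,9)$, and set
\[
w(\theta)=\sum_{j\ge j_0}\frac{\sqrt{c_j}}{j!}\,\chi(j!\,\theta-c_j).
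\]
Here $j_0$ is so large that the intervals $[(c_j-2)/j!,(c_j+9)/j!]$, $j\ge j_0$, are disjoint subsets of $(0,1)$. Where the $j$-th term is non-zero, $w(\theta)\le\theta/\sqrt{c_j}$. So $0\le w\le1$ and $w(\theta)=o(|\theta|)$.

Put $n_j=(j!)^2$ and $U_j=j!\,\hat\theta_{n_j}$. Let $U_j'$ be the standardized sum of the $X_i$ with $n_{j-1}<i\le n_j$. Since $\E(U_j-U_j')^2=2-2\sqrt{1-j^{-2}}\le2j^{-2}$, we have $U_j-U_j'\to0$ a.s. The $U_j'$ are independent standard normal variables, and
\[
\Pb(c_j-1\le U_j'\le c_j)\ge\Phi'(c_j)=(2\pi j)^{-1/2}.
\]
By the second Borel--Cantelli lemma, almost surely $|U_j-c_j|\le2$ for infinitely many $j$.

For such $j$ and $n=n_j$, we have $w(\hat\theta_n)=0$, while $\sqrt n\,w(\hat\theta_n^*)=\sqrt{c_j}$ on the event $\{5\le\sqrt n(\hat\theta_n^*-\hat\theta_n)\le6\}$. By \eqref{joint}, the conditional probability of this event tends to $\Phi(6)-\Phi(5)>0$. On it, $\bG_n^*$ lies at distance $\sqrt{c_j}\,\|H\|_p\to\infty$ from the bootstrap process of the location model $\Phi(\cdot-\theta)$. The latter process is almost surely tight by Theorem~\ref{t:boot}(c), so $\|\bG_n^*\|_p$ is not.
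\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:boot}]
With $S_n$ as in the proof of Theorem~\ref{t:boot}, we have
\[
|\bF_n(t)-F(t)|^p\le S_n(|t|)^{p/2}+S(|t|)^{p/2}.
\]
Using (T) outside $[-m,m]$ and the Glivenko--Cantelli theorem inside, we get $\|\bF_n-F\|_p\to0$ a.s. By Assumptions 1 and 3, $f_n\to f$ in $\Lp$ a.s.

We now use a standard argument for convex functions (compare Rockafellar, 1970, Theorem 24.5). By convexity, $\Delta_s$ is non-decreasing in $s$. If $h_n\to h$, $s>0$ and $n\ge s^{-2}$, then
\[
\Delta_{-s}(f_n,h_n)\le\Delta_{1/\sqrt n}(f_n,h_n)\le\Delta_s(f_n,h_n).
\]
As $n\to\infty$ and then $s\downarrow0$, the outer terms tend to $-D_f(-h)$ and $D_f(h)$. By hypothesis, these agree for almost every path $h$ of $\bG$. Since $T_n^*=\Delta_{1/\sqrt n}(f_n,\bG_n^*)$, the result follows from extended continuous mapping and Theorem~\ref{t:boot}(c), or from Theorem~\ref{t:boot}(b) along subsequences.
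\end{proof}

To see why $f=0$ is excluded, note that in this case $T_n^*=\|\bG_n+\bG_n^*\|_p-\|\bG_n\|_p$. By Theorems~\ref{t:clt} and \ref{t:boot}(b), its unconditional limit is $\|\bG+\bG'\|_p-\|\bG\|_p$, with $\bG'$ an independent copy of $\bG$. This limit has mean $(\sqrt2-1)\E\|\bG\|_p$, so its law differs from that of $\|\bG\|_p$ unless $\bG=0$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ba\'illo, A. and C\'arcamo, J. (2024). Bootstrap tests for almost goodness-of-fit. arXiv:2410.20918.
\item Ba\'illo, A., C\'arcamo, J. and Mora-Corral, C. (2024). Tests for almost stochastic dominance. arXiv:2403.15258.
\item Beare, B. K. and Kaji, T. (2026). The integrated quantile process under heavy tails. arXiv:2612.17959.
\item Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} 9, 1196--1217.
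\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\item C\'arcamo, J. (2017). Integrated empirical processes in $L^p$ with applications to estimate probability metrics. \emph{Bernoulli} 23, 3412--3436.
\item Cremers, H. and Kadelka, D. (1986). On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L_p^E$. \emph{Stochastic Process. Appl.} 21, 305--317.
\item Cs\"org\H{o}, M., Horv\'ath, L. and Shao, Q.-M. (1993). Convergence of integrals of uniform empirical and quantile processes. \emph{Stochastic Process. Appl.} 45, 283--294.
\item Dedecker, J. and Merlev\`ede, F. (2007). The empirical distribution function for dependent variables: asymptotic and nonasymptotic results in $\mathbb L^p$. \emph{ESAIM Probab. Stat.} 11, 102--114.
\item del Barrio, E., Gin\'e, E. and Matr\'an, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. \emph{Ann. Probab.} 27, 1009--1071.
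\item Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. \emph{Ann. Statist.} 1, 279--290.
\item Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. \emph{Rev. Econ. Stud.} 86, 377--412.
\item Gin\'e, E. and Zinn, J. (1990). Bootstrapping general empirical measures. \emph{Ann. Probab.} 18, 851--869.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math.} 8, 273--303.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}}

\end{document}
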